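# SETS OF UNSTABLE PERTURBATIONS IN WEAK CONJUGATE DUALITY FOR VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the weak conjugate duality of Küçük, Atasever Güvenç and Küçük, a problem is stable if its value map has a weak subgradient at every point of the infimal set. In this work, the sets of parameters $b\in[0,1]$ at which stability can fail are determined for three classes of problems. For finitely many continuous objectives on a compact set and one continuous constraint $g(x)\le b$, they are exactly the analytic (Suslin) sets. For $C^\infty$ data on a box, they are exactly the analytic sets of upper box dimension zero. Two variables and two objectives suffice in both cases. It follows that stability of smooth biobjective problems is a complete coanalytic property, so no Borel condition characterizes it. The third class consists of Lipschitz perturbation functions which are bounded below and take values in an infinite dimensional separable Hilbert space ordered by the Lorentz cone. If the vectorial norm takes values on the boundary of this cone, exactly the $\mathbf\Sigma^1_2$ sets occur, and the Lebesgue measurability of all of them is independent of ZFC. In all three classes, the duality gap is zero for every $b\in[0,1]$.

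**Key words:** weak conjugate duality, weak subdifferential, stability, vectorial norm, analytic set

**Mathematics Subject Classification:** 90C46, 90C29, 90C31, 49J52, 03E15

## 1 Introduction

In conjugate duality, dual solutions correspond to subgradients of the value function. Azimov and Gasimov [2] carried this principle over to nonconvex scalar problems by means of weak subgradients. A scalar value function has a weak subgradient precisely when it satisfies one lower Lipschitz inequality with one constant. This property is closely related to calmness and exact penalization. For inequality constraints, calmness holds at almost every right-hand side by a theorem of Clarke [6], and Burke [5] proved a density result for more general constraints. Recently, García-Castaño and Melguizo-Padial [7] and Peng, Kasimbeyli, Flores-Bazán and Yao [15] gave complete descriptions of exact penalty parameters and dual solutions in the scalar case.

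For vector problems, Tanino [17] based conjugate duality on the supremum of a set, and Huang, Teo and Yang [8] related calmness to exact penalization. Küçük, Atasever Güvenç and Küçük [12] combined Tanino's approach with weak conjugacy by using a vectorial norm, and proved that stability implies strong duality. They gave a sufficient condition and a necessary condition for stability [12, Propositions 5.8 and 5.9]. These coincide for one objective, but not for several. They also obtained weak subgradients of Lipschitz set-valued maps into $\mathbb R^p$ under additional assumptions [12, Corollary 4.14].

In this article, we determine how far these results can be improved by identifying the sets of parameters in $[0,1]$ at which stability can fail.

| Class of problems | Possible instability sets |
|---|---|
| Continuous data on a compact set, values in $\mathbb R^p$, one inequality constraint | analytic sets (Theorem 5.2) |
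| The same, with $C^\infty$ data on a box | analytic sets of upper box dimension zero (Theorem 5.4) |
| Lipschitz data bounded below, infinite dimensional Lorentz cone, vectorial norm with boundary values | $\mathbf\Sigma^1_2$ sets (Theorem 7.2) |

With a single objective, the sets in the first row are null $G_\delta$ sets. With two objectives, they need not be null or Borel. Consequently, no Borel condition closes the gap between the two conditions of [12], even for smooth problems in two variables. The sufficient condition can be weakened along all countable ordinals. The resulting conditions together characterize stability of compact problems, but no single one does. For the weak Fenchel dual of [12], we show that every modulus of continuity weaker than the Lipschitz one allows arbitrary analytic instability sets.

These results have models in classical analysis. Mazurkiewicz [14] showed that the differentiable functions form a non-Borel set, and Kechris and Woodin [11] ranked these functions by countable ordinals. Poprougénko [16] represented analytic sets by values of derivatives, and Becker [4] represented $\mathbf\Sigma^1_2$ sets by pointwise limits of subsequences. Our summation of small functions on nested open sets follows the tradition of Zahorski [19] and of Alberti, Csörnyei and Preiss [1]. The smooth case uses work of Yomdin [18] and of Bates and Norton [3] on critical values. We know of no earlier non-Borel result for stability in vector optimization.

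The paper is arranged as follows. Section 2 recalls the required notions, and Section 3 gives restrictions on instability sets. Section 4 contains the main construction, which is applied to biobjective problems in Section 5. Section 6 treats criteria for stability, and Section 7 treats vectorial norms with boundary values.

## 2 Mathematical Preliminaries

In this section, we put the definitions of [12] into a geometric form and state the results that will be quoted.

Let $Y$ be a separable real Banach space ordered by a closed, convex, pointed cone $C$ with nonempty interior. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. For $E\subset Y$, let $A(E)=E+\operatorname{int}C$ and $B(E)=E-\operatorname{int}C$. The infimum in the sense of [17] is
$$\operatorname{Inf}E=\operatorname{bd}A(E)\qquad\text{if }\emptyset\ne A(E)\ne Y.$$
It is $\{+\infty\}$ if $A(E)=\emptyset$, and $\{-\infty\}$ if $A(E)=Y$. A point of $Y$ lies strictly above some point of $\operatorname{Inf}E$ if and only if it belongs to $A(E)$. Finally, $\operatorname{Sup}E=-\operatorname{Inf}(-E)$.

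Let $Z$ be a Euclidean space. A *vectorial norm* is a map $|||\cdot|||:Z\to C$ which vanishes only at $0$, is absolutely homogeneous and satisfies the triangle inequality. On $Z=\mathbb R$, the vectorial norms are the maps $|||z|||=|z|k$ with $k\in C\setminus\{0\}$.

For a perturbation function $\varphi:X\times Z\to Y\cup\{+\infty\}$, consider the problems
$$(P_b)\qquad \text{minimize }\varphi(x,b)\quad\text{s.t. }x\in X.$$
The *value map* is $\phi(b)=\operatorname{Inf}(\varphi(X,b)\cap Y)$. Put
$$D(b)=\{y\in Y\mid \varphi(x,b)\not<y\text{ for all }x\in X\}.$$
This set is closed and $D(b)-C=D(b)$. We study $(P_b)$ only when $\emptyset\ne D(b)\ne Y$, in which case $\phi(b)=\operatorname{bd}D(b)$.

**Definition 2.1** ([12]). A pair $(U,c)\in L(Z,Y)\times\mathbb R_+$ is a *weak subgradient* of $\phi$ at $(b,y)$, where $y\in\phi(b)$, if there are no $z\in Z$ and $y'\in\phi(b+z)$ with $y'<y+Uz-c|||z|||$. The problem $(P_b)$ is *stable* if such a pair exists for every $y\in\phi(b)$. *Strong duality* holds if
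$$\phi(b)=\operatorname{Sup}\bigcup_{(U,c)}\operatorname{Inf}\bigcup_{(x,z)}\big[\varphi(x,b+z)-Uz+c|||z|||\big].$$

Lemma 2.2 reduces both notions to the condition
$$y+Uz-c|||z|||\in D(b+z)\quad\text{for all }z\in Z.\tag{2.1}$$

**Lemma 2.2.**

i) *$(P_b)$ is stable if and only if every $y\in\operatorname{bd}D(b)$ satisfies (2.1) for some $(U,c)$.*

ii) *If every $y\in\operatorname{int}D(b)$ satisfies (2.1) for some $(U,c)$, then strong duality holds.*

*Proof.* Statement i) holds because $Y\setminus D(b+z)$ is the set of points strictly above $\phi(b+z)$.

For ii), let $D_{U,c}\subset D(b)$ be the set of all $y$ satisfying (2.1). The inner infimum in Definition 2.1 is $\operatorname{bd}D_{U,c}$, or $\{-\infty\}$ if $D_{U,c}$ is empty. The points of $Y$ strictly below it form the set $B(D_{U,c})$. By hypothesis, the union of these sets is $\operatorname{int}D(b)$. Hence the supremum is $\operatorname{bd}\operatorname{int}D(b)=\phi(b)$. □

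The proof also shows that stability means that every point of $\phi(b)$ is attained by some dual variable.

**Definition 2.3.** For $Z=\mathbb R$, the *instability set* is
$$\mathcal I=\{b\in[0,1]\mid (P_b)\text{ is not stable}\}.$$

We use the following facts from [10]. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets and their projections are analytic. Complements of analytic sets are *coanalytic*. Projections of coanalytic sets along a Polish factor are the $\mathbf\Sigma^1_2$ *sets*, and this factor can always be taken to be the Cantor set.

A coanalytic set is *complete* if every coanalytic subset of $\mathbb N^{\mathbb N}$ is its preimage under a continuous map. Such a set is not analytic. The trees on $\mathbb N$ without infinite branches form a complete coanalytic set in the compact space of all trees. Hence every Cantor set contains a complete coanalytic subset.

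**Theorem 2.4** (Arsenin–Kunugui, [10, Theorem 18.18]). *If $W,W'$ are Polish spaces and a Borel subset of $W\times W'$ has $\sigma$-compact sections over all points of $W$, then its projection to $W$ is Borel.*

A bounded set $K\subset\mathbb R$ has *upper box dimension zero* if, for each $\varepsilon>0$, it can be covered by $O(\delta^{-\varepsilon})$ intervals of length $\delta$ as $\delta\downarrow0$. This property passes to subsets, closures and finite unions, and it implies that $K$ is null.

**Theorem 2.5** ([18]). *The values of a $C^\infty$ function on $\mathbb R^d$ at its critical points in a bounded set form a set of upper box dimension zero.*

## 3 Restrictions on Instability Sets

In this section, we prove the upper bounds for constrained problems with finitely many objectives.

A *compact problem* consists of a compact set $S\subset\mathbb R^n$ and continuous functions $f:S\to\mathbb R^p$ and $g:S\to\mathbb R$ with $\min_S g\le0$. It defines the family
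$$(P_b)\qquad\text{minimize }f(x)\quad\text{s.t. }x\in S,\ g(x)\le b.$$
Thus $\varphi(x,b)=f(x)$ for feasible $x$, and $\varphi(x,b)=+\infty$ otherwise. As in [12], we take $C=\mathbb R^p_+$ and $|||z|||=|z|e$, where $e=(1,\dots,1)$. A compact problem is *smooth* if $S$ is a box and $f,g$ are restrictions of $C^\infty$ functions on $\mathbb R^n$.

Since $e\in\operatorname{int}C$, a pair $(U,c)$ in (2.1) can always be replaced by a pair $(0,c')$. For the pair $(0,c)$, condition (2.1) reads
$$\max_i\,[f_i(x)-y_i]+c\,(g(x)-b)_+\ge0\quad\text{for all }x\in S.\tag{3.1}$$
Let $\kappa(b,y)$ be the least $c\ge0$ satisfying (3.1), and $+\infty$ if there is none. Then $(P_b)$ is stable if and only if $\kappa(b,\cdot)$ is finite on $\phi(b)$. Moreover, $\phi(b)$ is the zero set of
$$\operatorname{val}(b,y)=\min_{x\in S,\ g(x)\le b}\ \max_i\,[f_i(x)-y_i].$$

**Proposition 3.1.** *For a compact problem, strong duality holds at every $b\in[0,1]$, and $\mathcal I$ is analytic. More generally, for fixed $S$ and $p$, the unstable triples $(f,g,b)$ form an analytic subset of $C(S,\mathbb R^{p+1})\times[0,1]$.*

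*Proof.* Let $y\in\operatorname{int}D(b)$. Then $\max_i[f_i-y_i]$ is positive on $\{g\le b\}$. By compactness, it is positive on $\{g\le b+\delta\}$ for some $\delta>0$. It is also bounded on $S$, so (3.1) holds for large $c$. Lemma 2.2 gives strong duality.

The function $\kappa$ is lower semicontinuous in $(f,g,b,y)$, since (3.1) is a closed condition. The same holds for $\operatorname{val}$, since $S$ is compact. The unstable triples form the projection of the Borel set $\{\operatorname{val}=0,\ \kappa=+\infty\}$. □

For smooth problems there is a second restriction.

**Proposition 3.2.** *The instability set of a smooth problem has upper box dimension zero.*

*Proof.* Let $\Delta$ be the set of critical values of the restrictions of $g$ to the relative interiors of the faces of $S$. Here $S$ itself counts as a face, and vertices count as critical points. By Theorem 2.5, it suffices to show that $\mathcal I\subset\Delta$.

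Let $y\in\phi(b)$ and $\kappa(b,y)=+\infty$. Choose $x_j\in S$ with
$$f(x_j)+jr_je<y,\qquad r_j=(g(x_j)-b)_+.$$
Then $r_j>0$ because $y\in D(b)$, and $r_j\to0$ because $f$ is bounded. Along a subsequence, $x_j\to\bar x$ with $g(\bar x)=b$. Let $\Phi$ be the face containing $\bar x$ in its relative interior.

If $b\notin\Delta$, there is a vector $d$ parallel to $\Phi$ with $\nabla g(\bar x)\cdot d=-2$. For large $j$ in the subsequence, $x_j+r_jd\in S$ and $g(x_j+r_jd)\le g(x_j)-r_j=b$. Since $f$ is Lipschitz on $S$, we also have
$$f(x_j+r_jd)\le f(x_j)+jr_je<y$$
for large $j$. This contradicts $y\in D(b)$. □

## 4 Functions with Prescribed Levels of Infinite Slope

In this section, we construct a function $w(u,t)$, Lipschitz in $u$ and increasing in $t$, whose points of infinite slope project onto a given analytic set. Let $\pi(u,t)=t$ and $\Omega=(0,1)\times(-1,2)$.

**Definition 4.1.** A *wave sequence* for a compact set $K\subset[0,1]$ is a sequence $\psi_n\in C^\infty(\mathbb R^2)$ such that

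a) $\psi_n\to0$ and $\partial_u\psi_n\to0$ uniformly, and $-1/n\le\partial_t\psi_n\le1$;

b) for each $t\in K$, every closed interval of length $1/n$ contains a point $u$ with $\partial_t\psi_n(u,t)=1$.

The seminorms in Proposition 4.2 will be used to control the regularity of $w$.

**Proposition 4.2.** *Let $(\psi_n)$ be a wave sequence for $K$, and let $T\subset K$ be analytic. Let $q_1,q_2,\dots$ be seminorms on $C_c^\infty(\Omega)$ such that $\lim_n q_j(\chi\psi_n)=0$ for all $j$ and all $\chi\in C_c^\infty(\Omega)$. Then there are $h_j\in C_c^\infty(\Omega)$ with $q_j(h_j)\le2^{-j}$ such that the series*
$$w(u,t)=t+\sum_{j\ge1}h_j(u,t)$$
*converges uniformly and has the following properties.*

i) *$w$ is $1$-Lipschitz in $u$ and increasing in $t$.*

ii) *If $b\in T$, then $\partial_tw(u,b)=+\infty$ for some $u\in(0,1)$.*

iii) *If $x\in\mathbb R^2$ and $\pi(x)\notin T$, there is $L$ such that $|w(x')-w(x)|\le L\|x'-x\|$ for all $x'\in\mathbb R^2$.*

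*Proof.* If $T$ is empty, take $h_j=0$. Otherwise, let $\theta:\mathbb N^{\mathbb N}\to T$ be a continuous surjection. For a finite sequence $s$, let $T_s$ be the closure of $\{\theta(\alpha)\mid\alpha\text{ extends }s\}$. For each $\alpha$, the compact sets $T_{\alpha|n}$ contain $\theta(\alpha)$, and their diameters tend to zero.

List the nonempty finite sequences as $s_1,s_2,\dots$ so that each comes after its nonempty proper initial segments. Let $|s|$ be the length of $s$, and let its *parent* $s^-$ be obtained by deleting the last entry. Put $\varepsilon_j=2^{-j-1}$ and $P_\emptyset=\Omega$. For $s=s_j$, we construct an open set $G_s$, a function $h_j\in C_c^\infty(G_s)$ and the open set $P_s=\{\partial_th_j>1/2\}\subset G_s$ such that

1. $\operatorname{cl}G_s\subset P_{s^-}$, and distinct sequences with the same parent have disjoint sets $\operatorname{cl}G_s$;
2. $T_s\subset\pi(P_s)$, and every point of $\pi(G_s)$ is within $1/|s|$ of $T_s$;
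3. $|\partial_uh_j|\le\varepsilon_j$, $\partial_th_j\ge-\varepsilon_j$ and $q_j(h_j)\le\varepsilon_j$;
4. $|h_j(x)|\le\varepsilon_j\operatorname{dist}(x,\mathbb R^2\setminus G_s)$ for all $x$.

Suppose this has been done before step $j$, and let $s=s_j$. Remove from $P_{s^-}$ the finitely many sets $\operatorname{cl}G_{s'}$ already chosen for sequences $s'$ with parent $s^-$. Call the remaining open set $O$. For $t\in T_s\subset T_{s^-}$, the section of $P_{s^-}$ at height $t$ is a nonempty open subset of $\mathbb R$, so it is not compact. Only a compact subset of it was removed. Hence $T_s\subset\pi(O)$.

By compactness of $T_s$, we can choose finitely many open axis-parallel squares of side less than $1/|s|$, with closures in $O$ and centres at heights in $T_s$, such that the projections of the concentric open squares of half the size cover $T_s$. Let $G_s$ be the union of the larger squares. Choose $\chi\in C_c^\infty(G_s)$ with $0\le\chi\le1$ and $\chi=1$ on the smaller squares, and put $h_j=\chi\psi_n$.

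For large $n$, Definition 4.1 b) gives $T_s\subset\pi(P_s)$. Definition 4.1 a) and the hypothesis on $q_j$ give property 3. They also give property 4, because $\chi$ has compact support in $G_s$. This completes the induction.

Since $\sum\varepsilon_j=1/2$, property 4 gives uniform convergence, and property 3 gives i).

To prove ii), let $b=\theta(\alpha)$. The sections of $\operatorname{cl}G_{\alpha|n}$ at height $b$ are nonempty, compact and decreasing, so they have a common point $u$. By property 1, $(u,b)\in P_{\alpha|n}$ for all $n$. Thus infinitely many $h_j$ satisfy $\partial_th_j(u,b)>1/2$. All difference quotients of $h_j$ in $t$ are at least $-\varepsilon_j$. Therefore, for every $N$,
$$\liminf_{z\to0}\frac{w(u,b+z)-w(u,b)}{z}\ge1+\frac N2-\frac12 .$$

To prove iii), consider the sequences $s$ with $x\in G_s$. By property 1, they include at most one sequence of each length, and they include all their nonempty initial segments. If there were infinitely many, they would be the initial segments of some $\alpha$. Property 2 would then give $\pi(x)=\theta(\alpha)\in T$.

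Hence there is $N$ with $x\notin G_{s_j}$ for all $j>N$. By property 4,
$$\Big|\sum_{j>N}h_j(x')\Big|\le\|x'-x\|\quad\text{for all }x'.$$
The remaining part $t+\sum_{j\le N}h_j$ of $w$ is Lipschitz, and iii) follows. □

## 5 Instability Sets of Biobjective Problems

In this section, we show that the restrictions of Section 3 are the only ones. For a function $w$ of two variables, put
$$f_w(u,t)=\big(u-w(u,t),\,-u-w(u,t)\big).$$
Lemma 5.1 translates stability into a property of $w$.

**Lemma 5.1.** *Let $S=J\times J'$ be a compact rectangle with $[0,1]\subset J'$. Let $w:S\to\mathbb R$ be continuous, $1$-Lipschitz in $u$ and nondecreasing in $t$. Take $f=f_w$, $g(u,t)=t$ and $b\in[0,1]$. Then $(P_b)$ is stable if and only if for every $u\in J$ there is $c\ge0$ such that*
$$w(u,t)-w(u,b)\le c\,(t-b)_+\quad\text{for all }t\in J'.\tag{5.1}$$

*Proof.* Write $y\in\mathbb R^2$ as $(a-r,-a-r)$, and let $u$ be the point of $J$ nearest to $a$. For $(u',t)\in S$,
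$$\max_i\,[f_i(u',t)-y_i]=|u'-u|+|u-a|-w(u',t)+r.$$
For fixed $t$, this is smallest at $u'=u$. Hence $\operatorname{val}(b,y)=|u-a|-w(u,b)+r$. When this number is zero, (3.1) is equivalent to (5.1). Every $u\in J$ arises in this way, from $y=f(u,b)$. □

A *non-Lipschitz modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)/r\to\infty$ as $r\downarrow0$.

**Theorem 5.2.** *A set $T\subset[0,1]$ is the instability set of a compact problem if and only if it is analytic. For analytic $T$ and any non-Lipschitz modulus $\omega$, one can take*
$$S=[-1,2]^2,\qquad f(u,t)=(u-t,-u-t)-h(u,t)e,\qquad g(u,t)=t,$$
*where $h:\mathbb R^2\to\mathbb R$ is continuous, vanishes outside $\Omega$, and satisfies $|h(x)-h(x')|\le\omega(\|x-x'\|)$ for $x\ne x'$.*

*Proof.* Necessity is Proposition 3.1. For sufficiency, choose smooth $1$-periodic functions $\Psi_n$ with $\Psi_n(0)=0$, $\Psi_n'(0)=1$ and $-1/n\le\Psi_n'\le1$. Then $|\Psi_n|\le1$, and
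$$\psi_n(u,t)=n^{-2}\Psi_n(n^2t+nu)$$
is a wave sequence for $[0,1]$. For all $j$, let
$$q_j(h)=\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\omega(\|x-x'\|)}.$$
For fixed $\chi$, the functions $\chi\psi_n$ have a common Lipschitz constant $L$ and tend to zero uniformly. For every $\delta>0$,
$$q_j(\chi\psi_n)\le\max\Big\{L\sup_{0<r\le\delta}\frac r{\omega(r)},\ \frac{2\|\chi\psi_n\|_\infty}{\omega(\delta)}\Big\},$$
so $q_j(\chi\psi_n)\to0$. Apply Proposition 4.2 and put $h=\sum h_j$. Then $h$ has the required modulus, $f=f_w$, and Lemma 5.1 gives $\mathcal I=T$. □

The same function serves for the weak Fenchel dual problem of [12, Section 6]. For a feasible set $G\subset\mathbb R^n$, this dual uses $Z=\mathbb R^n$, $|||z|||=\|z\|e$ and the perturbation function equal to $f(x+z)$ for $x\in G$ and to $+\infty$ otherwise. If $f$ is Lipschitz, then $D(0)-c\|z\|e\subset D(z)$ for some $c$, so the problem is stable. Corollary 5.3 shows that the Lipschitz condition cannot be relaxed to any non-Lipschitz modulus.

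**Corollary 5.3.** *Let $T\subset[0,1]$ be analytic, let $f:\mathbb R^2\to\mathbb R^2$ be constructed as in Theorem 5.2, and let $b\in[0,1]$. The problem of minimizing $f(u,t)$ subject to $t\le b$ satisfies strong duality with its weak Fenchel dual. It is stable with respect to the Fenchel perturbation if and only if $b\notin T$.*

*Proof.* The computation in Lemma 5.1, now with $u=a$, gives
$$D(z)=\{(a-r,-a-r)\mid a\in\mathbb R,\ r\ge w(a,b+z_2)\}.$$
Again we may take $U=0$ in (2.1), which becomes $r+c\|z\|\ge w(a,b+z_2)$ for all $z$. If $r>w(a,b)$, this holds for large $c$, because $w$ is continuous and $w(u,t)-t$ is bounded. For $r=w(a,b)$, Proposition 4.2 shows that a suitable $c$ exists for every $a$ exactly when $b\notin T$. Now apply Lemma 2.2. □

We turn to smooth problems. The change of variable in the proof is a standard way of prescribing critical values, cf. [3, 18].

**Theorem 5.4.** *A set $T\subset[0,1]$ is the instability set of a smooth problem if and only if it is analytic and has upper box dimension zero. Every such set occurs with two variables and two objectives.*

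*Proof.* Necessity follows from Propositions 3.1 and 3.2. For sufficiency, we may assume $T\ne\emptyset$, since $w(u,t)=t$ realizes the empty set. Let $K=\operatorname{cl}T$.

List the components $I_1,I_2,\dots$ of $(-1,2)\setminus K$ in order of nonincreasing length $\ell_j$. The list may be finite. The left endpoints of $I_1,\dots,I_j$ belong to $K\cup\{-1\}$ and have mutual distances at least $\ell_j$. Since $K$ has upper box dimension zero,
$$\ell_j=O(j^{-N})\quad\text{for every }N.\tag{5.2}$$

Put $\Lambda=\sum j^{-2}$, the sum being taken over the list. Let $a_j$ be the sum of $i^{-2}$ over all $i$ such that $I_i$ lies to the left of $I_j$. The intervals $J_j=(a_j,a_j+j^{-2})$ are disjoint, are ordered like the $I_j$, and have full measure in $[0,\Lambda]$. Choose $\beta\in C^\infty(\mathbb R)$ with integral $1$ which is positive on $(0,1)$ and zero elsewhere. Define
$$\gamma(x)=-1+\int_0^x\sum_j\ell_jj^2\,\beta\big(j^2(r-a_j)\big)\,dr .$$
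By (5.2), the series converges uniformly with all its derivatives, so $\gamma\in C^\infty(\mathbb R)$. Since $K$ is null, $\gamma$ restricts to an increasing homeomorphism of $[0,\Lambda]$ onto $[-1,2]$ which maps each $J_j$ diffeomorphically onto $I_j$.

All derivatives of $\gamma$ vanish on the compact set $E=\gamma^{-1}(K)\subset(0,\Lambda)$. Hence, by Taylor's theorem,
$$\gamma^{(i)}(x)=O\big(\operatorname{dist}(x,E)^N\big)\quad\text{for all }i,N\ge1.\tag{5.3}$$

By mollification, choose $\eta_n\in C_c^\infty(0,\Lambda)$ with $0\le\eta_n\le1$, equal to $1$ near $E$, supported within $1/n$ of $E$, and satisfying $\|\eta_n^{(i)}\|_\infty=O(n^i)$ for each $i$. The function $\eta_n\circ\gamma^{-1}$ on $(-1,2)$ is smooth, because it is constant near $K$. Extend it by zero, and put
$$\psi_n(t)=\int_{-1}^t\eta_n(\gamma^{-1}(r))\,dr .$$
Then $(\psi_n\circ\gamma)'=\eta_n\gamma'$. By (5.3) and Leibniz's rule, $\psi_n\circ\gamma\to0$ uniformly with all its derivatives. In particular, $\psi_n\to0$ uniformly. Also $0\le\psi_n'\le1$, and $\psi_n'=1$ on $K$. So the $\psi_n$, regarded as functions of $(u,t)$, form a wave sequence for $K$.

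Let $q_j(h)$ be the $C^j(\mathbb R^2)$ norm of $(u,x)\mapsto h(u,\gamma(x))$. The convergence of $\psi_n\circ\gamma$ gives $q_j(\chi\psi_n)\to0$, so Proposition 4.2 applies. Since $q_j(h_j)\le2^{-j}$, the function $w(u,\gamma(x))$ is $C^\infty$. Consequently,
$$S=[-1,2]\times[0,\Lambda],\qquad f(u,x)=f_w(u,\gamma(x)),\qquad g(u,x)=\gamma(x)$$
is a smooth problem. It has the same sets $D(b)$ as the problem of Lemma 5.1 on $[-1,2]^2$. Hence its instability set is $T$. □

## 6 Criteria for Stability

In this section, we examine the conditions of [12] and their possible improvements.

Consider a compact problem at $b=0$. By passing to a cluster point of the points $x(\varepsilon)$ used there, the conditions in [12, Propositions 5.8 and 5.9] become, respectively, the existence of $L>0$ and a feasible $\bar x$ such that
$$f(\bar x)\le f(x)+L\,g(x)_+e\quad\text{for all }x\in S,\tag{6.1}$$
$$f(x)+L\,g(x)_+e\not<f(\bar x)\quad\text{for all }x\in S.\tag{6.2}$$
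The first is sufficient for stability and the second is necessary. For fixed $L$, each defines a closed set of data, since $S$ is compact. Thus both conditions define $F_\sigma$ sets, and for $p=1$ they coincide. The next example shows that for $p=2$ stability is of a different nature.

**Example 6.1.** The Cantor set $K=\{\sum_{j\ge1}\delta_j4^{-j^2}\mid\delta_j\in\{0,1\}\}$ is covered by $2^j$ intervals of length $4^{-j^2}$, so it has upper box dimension zero. Let $R$ be a complete coanalytic subset of $K$. Apply Theorem 5.4 to $T=K\setminus R$ and rescale the box. We obtain smooth data $(f^*,g^*)$ on $[0,1]^2$ such that, for $b\in K$, the problem $(P_b)$ is stable exactly when $b\in R$.

Let $\mathcal P$ be the Polish space of pairs $(f,g)\in C^\infty([0,1]^2,\mathbb R^2\times\mathbb R)$ with $\min g\le0$.

**Theorem 6.2.** *The set $\mathcal S$ of pairs in $\mathcal P$ for which $(P_0)$ is stable is complete coanalytic. For every analytic set $\mathcal A\subset\mathcal P$, and in particular for every Borel set, there are uncountably many $b\in[0,1]$ such that $(f^*,g^*-b)$ belongs to exactly one of $\mathcal A$ and $\mathcal S$.*

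*Proof.* The set $\mathcal S$ is coanalytic by Proposition 3.1. Its preimage under the continuous map $K\ni b\mapsto(f^*,g^*-b)$ is $R$, so it is complete. The preimage of $\mathcal A$ is analytic. If it differed from $R$ by a countable set, then $R$ would be analytic. □

Theorem 6.2 also excludes criteria that require the existence of an auxiliary object in a Polish space, such as a continuous multiplier function, satisfying a Borel relation with the data. Such criteria define analytic sets.

We can also say how far (6.1) can be weakened. Following the idea of the rank in [11], define closed sets $\phi_\xi(b)$ for ordinals $\xi$. Let $\phi_0(b)=\phi(b)$. Obtain $\phi_{\xi+1}(b)$ by removing from $\phi_\xi(b)$ all relatively open subsets on which $\kappa(b,\cdot)$ is bounded, and take intersections at limit ordinals. Condition (6.1) gives $\kappa(0,\cdot)\le L$ on $\phi(0)$, so it implies $\phi_1(0)=\emptyset$.

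**Proposition 6.3.** *For a compact problem, $(P_b)$ is stable if and only if $\phi_\xi(b)=\emptyset$ for some countable ordinal $\xi$. In Example 6.1, for every countable $\xi$ there is $b\in[0,1]$ such that $(P_b)$ is stable and $\phi_\xi(b)\ne\emptyset$.*

*Proof.* A point with $\kappa(b,y)=+\infty$ is never removed. If $(P_b)$ is stable, the closed sets $\{\kappa(b,\cdot)\le N\}$ cover $\phi(b)$. By Baire's theorem, the sets $\phi_\xi(b)$ decrease strictly as long as they are nonempty. Since $\mathbb R^p$ is second countable, they become empty at a countable ordinal.

We show by induction that the graph $\Gamma_\xi$ of $\phi_\xi$ over $[0,1]$ is Borel for countable $\xi$. The initial and limit steps are clear. Suppose $\Gamma_\xi$ is Borel. For $V$ in a countable open base of $\mathbb R^p$ and $N\in\mathbb N$, the set
$$\{(b,y)\in\Gamma_\xi\mid y\in V,\ \kappa(b,y)>N\}$$
has locally closed, hence $\sigma$-compact, sections. Its projection $R_{V,N}$ is Borel by Theorem 2.4. Therefore
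$$\Gamma_{\xi+1}=\Gamma_\xi\setminus\bigcup_{V,N}\big(([0,1]\setminus R_{V,N})\times V\big)$$
is Borel.

By Theorem 2.4 again, $\{b\mid\phi_\xi(b)=\emptyset\}$ is Borel. In Example 6.1, it is thus a proper subset of the non-Borel set of stable parameters. □

Convexity of continuous data does not remove the obstruction.

**Proposition 6.4.** *Let $S=[0,1]^2$ and $g(u,t)=t$. In the space of continuous maps $f:S\to\mathbb R^2$ with convex components, with the uniform metric, those for which $(P_0)$ is stable form a complete coanalytic set.*

*Proof.* The set is coanalytic by Proposition 3.1. For all finite sequences $s$, choose nonempty open intervals $J_s\subset(0,1)$ and functions $a_s\in C_c^\infty(J_s)$ so that the intervals indexed by the children of $s$ are disjoint and $a_s=1$ on them. Choose $\varepsilon_s>0$ with $\sum\varepsilon_s\le1/2$, and put
$$w_s(u,t)=a_s(u)^2\,\frac{1-\exp(-N_st)}{N_s}-\frac{\varepsilon_s}2u^2 .$$
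For large $N_s$, we have $|w_s|\le2\varepsilon_s$, $|\partial_uw_s|\le2\varepsilon_s$ and $\partial_u^2w_s\le-\varepsilon_s/2$ on $S$. The determinant of the Hessian is then at least
$$a_s^2\exp(-N_st)\big(N_s\varepsilon_s/2-4(a_s')^2\big),$$
which is nonnegative for large $N_s$. So we may fix $N_s$ such that $w_s$ is also concave.

For a tree $\mathcal T$, put $w=\sum_{s\in\mathcal T}w_s$. Then $f_w$ has convex components and depends continuously on $\mathcal T$, and Lemma 5.1 applies.

If $\mathcal T$ has no infinite branch, each $u$ belongs to only finitely many $J_s$ with $s\in\mathcal T$, so (5.1) holds at $b=0$. If $\alpha$ is an infinite branch, take $u\in\bigcap_n\operatorname{cl}J_{\alpha|n}$. Then $\partial_tw_{\alpha|n}(u,0)=1$ for all $n$. Since every $w_s$ is nondecreasing in $t$, (5.1) fails. Hence $(P_0)$ is stable exactly when $\mathcal T$ has no infinite branch. □

Here the perturbed problems are infeasible for $z<0$, so a weak subgradient $(0,c)$ can be replaced by the linear map $z\mapsto-cze$. Thus Proposition 6.4 also holds for stability in the sense of Tanino [17].

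## 7 Vectorial Norms with Values on the Boundary of the Cone

In this section, we show that the general setting of [12] allows still more complicated instability sets, even for Lipschitz data.

Let $Z=\mathbb R$ and $|||z|||=|z|k$ with $k\in C\setminus\{0\}$. A *Lipschitz problem* is given by a normed space $X$ and a Lipschitz map $\varphi:X\times\mathbb R\to Y$ such that $\varphi\ge y_0$ for some $y_0\in Y$.

**Proposition 7.1.** *For a Lipschitz problem, strong duality holds at every $b$, and $\mathcal I$ is a $\mathbf\Sigma^1_2$ set. If $\dim Y<\infty$, then $\mathcal I$ is analytic. If $k\in\operatorname{int}C$, then $\mathcal I$ is empty.*

*Proof.* For each $k'\in\operatorname{int}C$, the Lipschitz condition gives $L$ such that
$$D(b)-L|z|k'\subset D(b+z)\quad\text{for all }b,z.$$
If $k\in\operatorname{int}C$, taking $k'=k$ proves stability.

In general, let $y\in\operatorname{int}D(b)$. The inclusion gives $\delta>0$ with $y\in D(b+z)$ for $|z|\le\delta$. Since $C$ is closed and $-k\notin C$, for large $c$ we have $y-c|z|k\notin y_0+C$ whenever $|z|\ge\delta$. Thus $(0,c)$ satisfies (2.1), and strong duality holds.

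The graph of $D$ is closed. The graph of $\phi$ is Borel, because $y\in\phi(b)$ means that $y\in D(b)$ and $y+k'/N\notin D(b)$ for all $N\ge1$. Identify $L(\mathbb R,Y)$ with $Y$. The quadruples $(b,y,U,c)$ satisfying (2.1) form a closed set. Its projection $F$ to the coordinates $(b,y)$ is analytic, and it is $F_\sigma$ if $\dim Y<\infty$. Since $\mathcal I$ is the part in $[0,1]$ of the projection of $(\operatorname{graph}\phi)\setminus F$, the remaining assertions follow. □

Theorem 7.2 shows that the general bound is attained.

**Theorem 7.2.** *Let $H$ be an infinite dimensional separable Hilbert space. Let $Y=H\times\mathbb R$ be ordered by $C=\{(v,r)\mid r\ge\|v\|\}$, and let $k\in\operatorname{bd}C\setminus\{0\}$. A set $T\subset[0,1]$ is the instability set of a Lipschitz problem if and only if it is $\mathbf\Sigma^1_2$.*

*Proof.* Necessity is Proposition 7.1. For sufficiency, rescale $k$ so that $k=(v_0,1)$ with $\|v_0\|=1$. Write $T=\pi(Q)$, where $Q$ is a coanalytic subset of the product of the ternary Cantor set with $[0,1]$. The set $\mathbb R^2\setminus Q$ is analytic and dense. Let $\theta:\mathbb N^{\mathbb N}\to\mathbb R^2\setminus Q$ be a continuous surjection.

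*Step 1: a family of lines.* Identify $v_0^\perp$ with $L^2(\mathbb R^2)\oplus\ell^2(\mathbb N^2)$. For $a\in\mathbb R^2$, let $\iota(a)$ be the indicator function of $a+[0,1]^2$. For $\alpha\in\mathbb N^{\mathbb N}$, let
$$\sigma(\alpha)=\sum_{n\ge1}2^{-n/2}\delta_{(n,\alpha_n)},$$
where $(\delta_{(n,i)})$ is the standard basis of $\ell^2(\mathbb N^2)$. Both maps are continuous injections into unit spheres, and
$$\|\iota(a)-\iota(a')\|^2\ge2\min\{1,\|a-a'\|_\infty\},\qquad \|\sigma(\alpha)-\sigma(\alpha')\|^2=2\sum_{n:\,\alpha_n\ne\alpha'_n}2^{-n}.$$
So for each of them, convergence of the images implies convergence of the arguments. Put
$$m_\alpha(t)=\big(\iota(\theta(\alpha)),\ (t-\pi(\theta(\alpha)))\,\sigma(\alpha)\big),\qquad M(t)=\operatorname{cl}\{m_\alpha(t)\mid\alpha\in\mathbb N^{\mathbb N}\}.$$
We claim that
$$M(t)=\{m_\alpha(t)\mid\alpha\in\mathbb N^{\mathbb N}\}\cup\{(\iota(a),0)\mid a\in Q,\ \pi(a)=t\}.\tag{7.1}$$

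The inclusion $\supset$ follows from the density of the range of $\theta$. Conversely, let $m_{\alpha^j}(t)\to m$. Then $\theta(\alpha^j)$ converges to some $a$. If $\pi(a)\ne t$, then $\sigma(\alpha^j)$ converges, so $\alpha^j\to\alpha$ and $m=m_\alpha(t)$. If $\pi(a)=t$, then $m=(\iota(a),0)$. In this case either $a\in Q$, or $a=\theta(\alpha)$ for some $\alpha$ and $m=m_\alpha(t)$. This proves (7.1).

*Step 2: the problem.* Take $X=H$ and define
$$\rho(v,t)=\operatorname{dist}(v,M(t)),\qquad\tau(v,t)=\max\{-\rho(v,t),\ \|v\|-3\},\qquad\varphi(v,t)=(v,\tau(v,t)).$$
Each $m_\alpha$ is $1$-Lipschitz, so $\rho$ and $\tau$ are $1$-Lipschitz in each variable. Also $\varphi\ge(0,-3)$. Hence $\varphi$ defines a Lipschitz problem, with $D(t)=\{(v,r)\mid r\le\tau(v,t)\}$, and $\phi(t)$ is the graph of $\tau(\cdot,t)$.

For $Uz=z(d,\mu)$ and $y=(v,\tau(v,b))$, condition (2.1) becomes
$$\tau(v,b)+\mu z-c|z|\le\tau(v+zd-c|z|v_0,\ b+z)\quad\text{for all }z.\tag{7.2}$$

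*Step 3: stability for $b\notin T$.* Fix $v\in H$. If $\tau(v,b)=\|v\|-3$, then $d=0$ and $\mu=c=0$ satisfy (7.2).

Otherwise $\tau(v,b)=-r$, where $r=\rho(v,b)$. Write $v=v'+\lambda v_0$ with $v'\perp v_0$, and let $r'=\rho(v',b)$. Then $r^2=r'^2+\lambda^2$.

If $r'=0$, then $v'=m_\alpha(b)$ for some $\alpha$, by (7.1) and $b\notin\pi(Q)$. Take $d=(0,\sigma(\alpha))$ and $\mu=c=0$. Then $\rho(v+zd,b+z)=|\lambda|=r$ for all $z$, so (7.2) holds.

If $r'>0$, then $r+\lambda>0$. Take $d=0$, $\mu=0$ and $c\ge3$ with $2c(r+\lambda)\ge2r'+1$. For $|z|\le1$,
$$\rho(v-c|z|v_0,b+z)^2\le(r'+|z|)^2+(\lambda-c|z|)^2\le(r+c|z|)^2,$$
which gives (7.2). For $|z|\ge1$, the left side of (7.2) is at most $-3$, while $\tau\ge-3$. So $(P_b)$ is stable.

*Step 4: instability for $b\in T$.* Choose $a\in Q$ with $\pi(a)=b$, and let $v=(\iota(a),0)\in M(b)$. Then $\tau(v,b)=0$, and $\tau=-\rho$ near $(v,b)$.

Suppose that (7.2) holds, and write $d=d'+\lambda v_0$ with $d'\perp v_0$. For all small $z$,
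$$\sqrt{\rho(v+zd',b+z)^2+(c|z|-\lambda z)^2}\le c|z|-\mu z .$$
This gives $\mu z\le\lambda z$ for both signs of $z$, so $\mu=\lambda$. The same inequality now forces $v+zd'\in M(b+z)$ for all small $z$.

The $L^2$ components of these points are unit vectors, and the unit sphere of $L^2$ contains no segment. Hence they all equal $\iota(a)$. But for $z\ne0$, (7.1) shows that no point of $M(b+z)$ has this component, since $a$ is outside the range of $\theta$ and $\pi(a)\ne b+z$. This contradiction proves $\mathcal I=T$. □

The value map just constructed is a Lipschitz set-valued map whose values have a common lower bound, and for $T=[0,1]$ it is weakly subdifferentiable at no $b\in[0,1]$. Other choices of $T$ give the following consequence.

**Corollary 7.3.** *Let $Y$, $C$ and $k$ be as in Theorem 7.2. If ZFC is consistent, it neither proves nor refutes that every Lipschitz problem has a Lebesgue measurable instability set.*

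*Proof.* By Theorem 7.2, the statement is equivalent to the measurability of all $\mathbf\Sigma^1_2$ subsets of $[0,1]$. This fails in Gödel's constructible universe [9, Chapter 25]. It holds under Martin's axiom together with the negation of the continuum hypothesis [13]. □

## 8 Concluding Remarks

In this study, we determined the instability sets of compact problems, of smooth problems, and of Lipschitz problems ordered by an infinite dimensional Lorentz cone. In all three classes, the conclusion of the strong duality theorem of [12] holds at every parameter in $[0,1]$, so the complexity lies entirely in dual attainment. With one objective, attainment for compact problems is expressed by one inequality with one constant. With two objectives, it has no Borel description, even for smooth data or for continuous convex data.

These conclusions do not extend to semialgebraic compact problems, whose instability sets are semialgebraic by the Tarski–Seidenberg theorem. We have not determined the instability sets for data of a fixed finite smoothness in a fixed number of variables.
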